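# Pointwise optimal convergence rates for penalized likelihood in linear elliptic inverse problems with Poisson and empirical process data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Count data are less noisy where the signal is weak, which is the usual reason for preferring the Kullback–Leibler data term to a quadratic one. We prove that it converts this into the best possible local convergence rates. Let $F$ be an invertible elliptic pseudodifferential operator of order $-a<0$ on $\mathbb R^d$, or the identity, and let $f^\dagger$ have known Hölder smoothness $\tau$. The intensity $g^\dagger=Ff^\dagger$ may vanish, subject to a flatness condition which is automatic if $\tau+a<2$ and for Matérn blurs of non-negative objects. We maximize the likelihood over $Ff\ge0$, without offset, with a Sobolev penalty of order $\tau+d/2$ and regularization parameter $1/n$. For each such $f^\dagger$ and each point $x$ we prove a risk bound and a two-point lower bound for all estimators that agree up to a constant. If $F^{-1}$ is a differential operator or $\tau<a+d$, their order is $(g^\dagger(x)/n)^{\tau/(2\tau+2a+d)}+n^{-\tau/(\tau+a+d)}$. For Poisson data, every linear estimator misses the local bound by a power of $n$ at some intensity. So does penalized likelihood with a fixed offset and a parameter of at least $1/n$.

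**Keywords:** variational regularization, Poisson process, empirical process, Kullback–Leibler divergence, local minimax risk, vanishing intensity.

## 1. Introduction

We consider a linear operator equation

$$Ff^\dagger=g^\dagger, \tag{1}$$

where $g^\dagger$ is a non-negative integrable function on $\mathbb R^d$. The data $G_n$ are a Poisson process of intensity $ng^\dagger$ divided by $n$, or the empirical measure of $n$ samples from $g^\dagger$. The first model describes photon counting, and the second includes density deconvolution. The natural reconstruction is the penalized likelihood estimator

$$\widehat f_\alpha=\operatorname*{argmin}_{f\in\mathbb X,\ Ff\ge0}\left[\int Ff\,dx-\int\ln(Ff)\,dG_n+\frac\alpha2\|f\|_{\mathbb X}^2\right] \tag{2}$$

with a Sobolev space $\mathbb X$. For $F=I$ it goes back, up to normalization, to de Montricher, Tapia and Thompson [4].

Convergence rates for estimators of this type were obtained by Werner and Hohage [21, 8] for Poisson data and by Dunker and Hohage [6] for empirical data. Simayi, Sprung and Hohage [16], building on [20], came arbitrarily close to the optimal $L^2$ exponent and reduced the remaining gap to a conjecture on Besov norms of the noise. These analyses replace $\ln g$ by $\ln(g+\delta)$ with a fixed offset $\delta>0$. Antoniadis and Bigot [1] obtained optimal global rates with wavelet methods. More recently, Dolera, Favaro and Giordano [5] proved posterior rates in Sobolev norms for positive intensities, and Yara and Terada [22] proved Hellinger bounds without a lower bound on the intensity.

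These results do not say what is gained by using the likelihood, since for linear problems the usual global rates are attained by least squares as well. The numerical evidence is mixed. The simulations in [6] favour the likelihood, whereas Spitzer et al. [17] find little difference in total mean squared error. Fessler and Rogers [7] observed that penalized likelihood smooths more in bright regions than in dark ones, much as a smoothing spline acts as a variable kernel [15].

Faster rates in dark regions are known for direct problems. Patschkowski and Rohde [12] obtained them, up to logarithms, for densities of smoothness at most two by local bandwidth selection. Ray and Schmidt-Hieber [13] obtained them, again up to logarithms, by wavelet thresholding in a one-dimensional Gaussian model, for the flat Hölder classes of [14].

In this paper we show that (2) makes this local adjustment by itself, and does so optimally. We assume that $F$ is elliptic of order $-a$ and invertible, that $f^\dagger$ has Hölder smoothness $\tau$, and that $g^\dagger$ is flat where it is small (Assumptions 3.1 and 3.2). We take $\mathbb X=H^{\tau+d/2}$ and $\alpha=1/n$, which corresponds to a Gaussian prior of regularity $\tau$, cf. [9]. If $F^{-1}$ is a differential operator or $\tau<a+d$, then at every point

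$$\mathbf E\big[|\widehat f_{1/n}(x)-f^\dagger(x)|^2\big]^{1/2}\le C\left[\Big(\frac{g^\dagger(x)}n\Big)^{\frac{\tau}{2\tau+2a+d}}+n^{-\frac{\tau}{\tau+a+d}}\right]. \tag{3}$$

In the remaining cases there is one more explicit term, which describes noise arriving from distant bright regions. The bound is optimal at each individual $f^\dagger$ and $x$, in the two-point sense of Cai and Low [3]. For Poisson data, linear estimators lose a power of $n$ against it, and so does the introduction of a fixed offset when $\alpha\ge1/n$.

The estimator cannot be linearized in dark regions, where the constraint is active and single photons matter. Instead we localize its variational inequality and pass an error bound from large balls to smaller ones, down to a random minimal radius. This scheme is borrowed from large-scale regularity theory in stochastic homogenization [2].

Section 2 collects the probabilistic tools. In Section 3 we state the assumptions and bound a localized noise functional. Section 4 contains the error analysis. Our main results are Theorem 4.6 (upper bounds), Theorem 4.8 (lower bounds) and Theorem 4.9 (linear and shifted estimators).

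## 2. Preliminaries for Poisson and empirical processes

Let $G_n=\frac1n\sum_{i=1}^N\delta_{X_i}$. In the *Poisson case* the $X_i$ are the points of a Poisson process with intensity $ng^\dagger$. In the *empirical case* $N=n$, $\int g^\dagger=1$, and the $X_i$ are independent with density $g^\dagger$. Statements refer to both cases unless we say otherwise.

For a random variable $Y$ we write $\|Y\|_p=\mathbf E[|Y|^p]^{1/p}$. For a bounded function $k$, put $\bar k=0$ in the Poisson case and $\bar k=\int kg^\dagger$ in the empirical case. Then

$$\mathbf{Var}\Big[\int k\,dG_n\Big]=\frac1n\int(k-\bar k)^2g^\dagger\le\frac1n\int k^2g^\dagger. \tag{4}$$

For a Borel set $\mathbb A$ we have $\mathbf E[e^{nG_n(\mathbb A)}]\le\exp(2n\int_{\mathbb A}g^\dagger)$, and therefore

$$\|G_n(\mathbb A)\|_p\le C\Big(\int_{\mathbb A}g^\dagger+\frac pn\Big),\qquad p\ge1. \tag{5}$$

**Lemma 2.1.** *Let $\mathcal H$ be a separable Hilbert space of continuous functions with $\|w\|_\infty\le c_0\|w\|_{\mathcal H}$. Let $\psi_z:\mathbb R\to\mathbb R$ be $\lambda$-Lipschitz and measurable in $z$, with $\psi_z(0)=0$, and $\psi_z=0$ for $z\notin\mathbb A$. Then for $p\ge2$*

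$$\Big\|\sup_{\|w\|_{\mathcal H}\le K}\Big|\int\psi_z(w(z))\,(dG_n-g^\dagger dz)\Big|\Big\|_p\le Cc_0\lambda K\sqrt{\frac pn\Big(\int_{\mathbb A}g^\dagger+\frac pn\Big)} .$$

*Proof.* By symmetrization the left side is at most $\frac2n\|\sup_w|\sum_i\epsilon_i\psi_{X_i}(w(X_i))|\|_p$ with independent random signs $\epsilon_i$. This also holds in the Poisson case, because the difference of two independent copies of $G_n$ has the law of the sum of two independent copies of $\frac1n\sum\epsilon_i\delta_{X_i}$.

Condition on the points. By the contraction principle [10, Theorem 4.12], the supremum may be replaced by $2\lambda K\|\sum_{X_i\in\mathbb A}\epsilon_i\delta_{X_i}\|_{\mathcal H^*}$. By the Khintchine–Kahane inequality, this dual norm has conditional $p$-norm at most $Cc_0(p\,nG_n(\mathbb A))^{1/2}$. Now apply (5). $\square$

The next lemma is Le Cam's two-point bound.

**Lemma 2.2.** *If $n\int(\sqrt{g_0}-\sqrt{g_1})^2\le1$, then $\max_{i=0,1}\mathbf E_{g_i}[|T-t_i|^2]^{1/2}\ge|t_0-t_1|/4$ for every estimator $T$ and all $t_0,t_1\in\mathbb R$.*

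*Proof.* The affinity $\int\sqrt{d\mathbf P_0d\mathbf P_1}$ is at least $e^{-1/2}$ in the Poisson case and at least $(1-\frac1{2n})^n\ge\frac12$ in the empirical case. Integrate $|t_0-t_1|\le|T-t_0|+|T-t_1|$ against $\sqrt{d\mathbf P_0d\mathbf P_1}$ and use the Cauchy–Schwarz inequality. $\square$

## 3. Local moment inequalities for Poisson and empirical processes

### 3.1. Function spaces and operators

Let $\Psi^t$ denote the pseudodifferential operators with symbols in $S^t_{1,0}$, uniformly on $\mathbb R^d$, and let $\mathcal C^s=B^s_{\infty,\infty}(\mathbb R^d)$.

**Assumption 3.1 (Forward operator and penalty).** *Either $F=P=I$ and $a=0$, or $a>0$ and $F\in\Psi^{-a}$ is a real operator with an inverse $P\in\Psi^a$. Moreover, $\tau>0$ and $\mathbb X=H^{\tau+d/2}(\mathbb R^d)$.*

An example is the Matérn blur $F=(1-\Delta)^{-a/2}$, which for $a=2$ gives Laplace deconvolution. Translation invariance is not required. We put

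$$\beta=\tau+a,\qquad u=\beta+\frac d2,\qquad\Lambda=P^*(1-\Delta)^{\tau+d/2}P\in\Psi^{2u}.$$

Then $\langle\Lambda g,g\rangle=\|Pg\|_{\mathbb X}^2\asymp\|g\|_{H^u}^2$, and $H^u\subset\mathcal C^\beta$.

Fix an integer $m>2u$. For $0<s<m$ we use the norm $\|g\|_{\mathcal C^s}=\|g\|_\infty+\sup_{t\ne0}|t|^{-s}\|\Delta_t^mg\|_\infty$, where $\Delta^m_t$ is the $m$-th difference. Write $B_r=B(0,r)$. Fix an even $\phi\in C_c^\infty(B_{3/2})$ with $0\le\phi\le1$ and $\phi=1$ on $B_1$, and put $\chi=\phi(\cdot/2)$. Let $S_r$ be the Fourier multiplier with symbol $\phi(r\eta)$. A *bump at $(x,r)$* is a $C^m$ function supported in $B(x,Cr)$ with $|\partial^j\varphi|\le Cr^{-|j|}$ for $|j|\le m$.

We use the following standard facts [18, Chapter VI], [19]. An operator $Q\in\Psi^t$ maps $H^s$ to $H^{s-t}$ and $\mathcal C^s$ to $\mathcal C^{s-t}$ for all real $s$. For $r\le1$ and $r'\asymp r$, the kernel of $Q(S_r-S_{r'})$ satisfies

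$$|\partial_y^jK(x,y)|\le C_{j,l}\,r^{-t-d-|j|}(1+|x-y|/r)^{-l}\quad\text{for all }j,l. \tag{6}$$

The same holds for $QS_r$ if $\frac12\le r\le1$. For $\|g\|_{\mathcal C^\beta}\le1$ and $r\le1$, summation over Littlewood–Paley blocks gives

$$\begin{aligned}\|(I-S_r)g\|_\infty&\lesssim r^\beta,&\|\partial^j(S_r-S_{2r})g\|_\infty&\lesssim r^{\beta-|j|},\\ \|P(I-S_r)g\|_\infty&\lesssim r^\tau,&\|\Lambda S_rg\|_\infty&\lesssim r^{\beta-2u}.\end{aligned} \tag{7}$$

Let $\varphi$ be a bump at $(x,r)$ with $r\le1$. Since $\Lambda g\in\mathcal C^{-\beta-d}$ and $\|\varphi\|_{B^{\beta+d}_{1,1}}\lesssim r^{-\beta}$,

$$|\langle\Lambda g,\varphi\rangle|\lesssim r^{-\beta}\|g\|_{\mathcal C^\beta}. \tag{8}$$

If $\|v\|_{\mathcal C^\beta}\le D$ and $|v(z)|\le D(r+|z-x|)^\beta$ for all $z$, then

$$\|(\varphi v)(x+r\,\cdot)\|_{\mathcal C^\beta}\lesssim Dr^\beta,\qquad\text{and hence}\qquad\|\varphi v\|_{\mathcal C^\beta}\lesssim D. \tag{9}$$

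Indeed, $((I-S_r)v)(x+r\,\cdot)$ has norm $\lesssim Dr^\beta$ by (7), and $|\partial^jS_rv|\lesssim Dr^{\beta-|j|}$ on the support of $\varphi$.

Finally, for $h\le1$ define $k_{x,h}$ by $PS_hg(x)=\int k_{x,h}\,g$. Summing (6) gives, with $b=a$ if $a>0$,

$$|\partial^jk_{x,h}(y)|\lesssim h^{b-a}(h+|x-y|)^{-d-b-|j|}. \tag{10}$$

If $P$ is a differential operator, which includes $P=I$, then (10) holds for every $b>0$. A dyadic partition of unity yields

$$k_{x,h}=h^{-a}\sum_{r=h,2h,4h,\dots}(h/r)^b\,r^{-d}\varphi_r \tag{11}$$

with bumps $\varphi_r$ at $(x,r)$. From (7) and (10) we also get

$$\|Pv\|_\infty\lesssim h^{-a}\|v\|_\infty+h^\tau\|v\|_{\mathcal C^\beta}. \tag{12}$$

### 3.2. Flat intensities and the local bandwidth

**Assumption 3.2 (Smoothness and flatness).** *The intensity $g^\dagger$ belongs to the class $\mathcal G(L)$ of non-negative functions with $\|g\|_{L^1}\le L$, $\|g\|_{\mathcal C^\beta}\le L$ and*

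$$g(y)\le L\big(g(x)+|x-y|^\beta\big)\qquad\text{for all }x,y\in\mathbb R^d. \tag{13}$$

The condition $g^\dagger\in\mathcal C^\beta$ is equivalent to $f^\dagger\in\mathcal C^\tau$. We do not assume $f^\dagger\in\mathbb X$. Condition (13) is a form of the flatness introduced in [13, 14]. In the Gaussian model, some such condition is needed for local rates [13, Theorem 3].

**Remark 3.3.** In two cases (13) follows from the other conditions, with a larger $L$.

(i) If $\beta<2$, then $g(y)\le g(y)+g(2x-y)\le2g(x)+C|x-y|^\beta$.

(ii) Let $F=(1-\Delta)^{-a/2}$ and $f^\dagger\ge0$, with any $a,\tau>0$. The kernel $J$ of $F$ is positive and radially decreasing. It is comparable to $|z|^{a-d}$, $\ln(e/|z|)$ or $1$ near zero, and to $|z|^{(a-d-1)/2}e^{-|z|}$ at infinity. So its mean over $B(z,2r)$ is at most $CJ(z)$ for $r\le1$, and $g^\dagger=J*f^\dagger$ inherits this property. For $r=|x-y|\le1$, smoothing with a kernel of order $m$ supported in $B_r$ gives

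$$g^\dagger(y)\lesssim r^{-d}\int_{B(x,2r)}g^\dagger+r^\beta\lesssim g^\dagger(x)+r^\beta.$$

For $r>1$ there is nothing to prove.

From now on Assumptions 3.1 and 3.2 are in force, $1/n\le\alpha\le1/(L+1)$ and $p\ge2$. Constants in $\lesssim$ depend only on $d,\tau,F,L$ and an upper bound for $p/(n\alpha)$. For $x\in\mathbb R^d$ put

$$h_0=\alpha^{\frac1{\beta+d}},\qquad\gamma=g^\dagger(x)+h_0^\beta,\qquad h=h(x)=(\alpha\gamma)^{\frac1{2u}}. \tag{14}$$

Then

$$h_0\le h\le1,\qquad h^\beta\le\gamma,\qquad h(y)\lesssim h(x)+|x-y|. \tag{15}$$

The second inequality follows from $\alpha\le h^{\beta+d}$. For the third, (13) gives $h(y)^{2u}\lesssim h^{2u}+h^{\beta+d}|x-y|^\beta$.

For $h\le r\le1$ we write $R=r/h$ and $\gamma_r=\gamma+r^\beta$, so that

$$\gamma\le\gamma_r\le2\gamma R^\beta,\qquad\alpha\le\gamma_rr^d.$$

On the ball $B(x,r)$ we will compare the estimator with $q_r=S_rg^\dagger+C_0r^\beta$. For a large constant $C_0$, (7) and (13) give

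$$r^\beta\le q_r-g^\dagger\lesssim r^\beta,\qquad|\Lambda q_r|\lesssim r^{\beta-2u}\qquad\text{on }\mathbb R^d, \tag{16}$$

$$q_r\asymp\gamma_r,\qquad|\partial^jq_r|\lesssim\gamma_rr^{-|j|}\qquad\text{on }B(x,Cr). \tag{17}$$

The shift $C_0r^\beta$ acts as an offset. It shrinks with the radius and appears only in the proof.

### 3.3. Bounds on the localized noise

Let $\psi(t)=t-t^2/(1+|t|)$. This function is $2$-Lipschitz on $\mathbb R$, and

$$\frac t{1+t}\le\psi(t)\quad(t>-1),\qquad|\psi(t)|\le\frac{3|t|}{1+|t|}\quad(t\ge-1). \tag{18}$$

The error that we allow at radius $r$ is

$$K_r=h^\beta R^\theta,\qquad\theta=\beta+u+\frac d4=2u-\frac d4.$$

We need $\theta>\beta+u$ to dominate the noise, and $\theta<2u$ to control the nonlinearity and the nonlocality. With $\phi_r=\phi((\cdot-x)/r)$ and a constant $C_1$ to be fixed in Proposition 4.3, define

$$\xi_r=\frac{r^{2\beta}}{\alpha K_r^2}\sup_{\|w\|_{H^u}\le C_1K_r}\left|\int\phi_r(z)^2\,\psi\Big(\frac{w((z-x)/r)}{q_r(z)}\Big)(dG_n-g^\dagger dz)\right|.$$

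**Theorem 3.4.** *For $h\le r\le1$ we have $\|\xi_r\|_p\lesssim R^{-d/4}$.*

*Proof.* Apply Lemma 2.1 with $\mathbb A=B(x,2r)$. By (16) and (17) we have $\lambda\lesssim1/\gamma_r$ and $\int_{\mathbb A}g^\dagger\lesssim\gamma_rr^d$. Moreover $p/n\lesssim\alpha\le\gamma_rr^d$. Since $\alpha\gamma_r\ge h^{2u}$,

$$\|\xi_r\|_p\lesssim\frac{r^{2\beta}}{\alpha K_r\gamma_r}\sqrt{\alpha\gamma_rr^d}\le\frac{r^{\beta+u}}{K_rh^u}=R^{-d/4}.\qquad\square$$

## 4. Convergence rates for inverse problems with Poisson and empirical data

### 4.1. Known convergence results

In our notation, [16, Theorem 4.10] concerns $\mathbb X=L^2$, a fixed offset, $a>d/2$ and $f^\dagger\in B^\tau_{2,\infty}$ with $\tau<a$. It states the $L^2$ rate $n^{-\tau/(2\tau+2a+\tilde d)}$ for every $\tilde d>d$.

For the model $dY=2\sqrt g\,dt+n^{-1/2}dW$ on $[0,1]$ and flat $g$, [13, Theorems 1 and 2] give the pointwise rate

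$$\big(g(x)\ln n/n\big)^{\beta/(2\beta+1)}+(\ln n/n)^{\beta/(\beta+1)}$$

for estimating $g$, with a local lower bound in which the logarithms are absent. The inversion of $F$ is left there to a separate deterministic step.

### 4.2. Local error bounds in the data space

The function $\widehat g=F\widehat f_\alpha$ minimizes $\int g-\int\ln g\,dG_n+\frac\alpha2\langle\Lambda g,g\rangle$ over non-negative $g\in H^u$. As $u>d/2$, this functional is proper, coercive, strictly convex and lower semicontinuous. So $\widehat g$ exists, is unique and integrable, and is positive at the data points. Put

$$\nu=\alpha\Lambda\widehat g,\qquad M=1+G_n(\mathbb R^d).$$

**Lemma 4.1.** *If $w\in H^u\cap L^1$ and $\widehat g+tw\ge0$ for small $t>0$, then*

$$\int w+\langle\nu,w\rangle\ge\int\frac w{\widehat g}\,dG_n. \tag{19}$$

*In particular, $1+\nu$ is a non-negative measure. For every bounded smooth $k$ with bounded derivatives,*

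$$\int k\widehat g+\langle\nu,k\widehat g\rangle=\int k\,dG_n. \tag{20}$$

*Moreover, $\|\widehat g\|_{L^1}+\alpha\|\widehat g\|^2_{H^u}\lesssim M$.*

*Proof.* Inequality (19) says that the one-sided derivative in the direction $w$ is non-negative. Apply it to test functions $w\ge0$ and to $w=\pm k\widehat g$. The last claim follows from (20) with $k=1$. $\square$

**Lemma 4.2.** *Let $v\in H^u+C_b^\infty$, $r\le1$ and $V=v(x+r\,\cdot)$. Put $\operatorname{Tail}(V)=\int|V(y)|(1+|y|)^{-d-2u}dy$. Then*

$$c\|\phi V\|_{H^u}^2\le r^{2\beta}\langle\Lambda v,\phi_r^2v\rangle+C\|\phi V\|_{H^u}\big(\|\chi V\|_{H^{u-1}}+\operatorname{Tail}(V)\big).$$

*Proof.* Let $A$ be the symbol of $\Lambda$, and let $\Lambda_r$ have the symbol $A_r(y,\eta)=r^{2u}A(x+ry,\eta/r)$. Then

$$r^{2\beta}\langle\Lambda v,\phi_r^2v\rangle=\langle\Lambda_r(\phi V),\phi V\rangle+\langle[\phi,\Lambda_r]V,\phi V\rangle.$$

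By scaling, the first term is at least $c\|\phi V\|^2_{\dot H^u}$. This is equivalent to $\|\phi V\|^2_{H^u}$ because $\phi V$ is supported in $B_{3/2}$.

We have $|\partial_y^i\partial_\eta^jA_r|\lesssim(r+|\eta|)^{2u-|j|}$ uniformly in $x$ and $r$. Split $\Lambda_r=\Lambda'+\Lambda''$, with symbols $(1-\phi(\eta))A_r$ and $\phi(\eta)A_r$.

The operator $\Lambda'$ is bounded in $\Psi^{2u}$. Hence $\|[\phi,\Lambda']\chi V\|_{H^{-u}}\lesssim\|\chi V\|_{H^{u-1}}$. Its kernel is $O(|y-z|^{-d-2u})$ for $|y-z|\ge\frac12$. So $[\phi,\Lambda'](1-\chi)V=\phi\Lambda'(1-\chi)V$ is bounded by $C\operatorname{Tail}(V)$.

Decomposing the symbol of $\Lambda''$ into the dyadic frequencies $\rho\in[r,1]$ bounds its kernel by

$$C\sum_\rho\rho^{2u+d}(1+\rho|y-z|)^{-2u-d-1}\lesssim(1+|y-z|)^{-d-2u}.$$

Thus $|[\phi,\Lambda'']V|\lesssim\operatorname{Tail}(V)$ on $B_{3/2}$. Pair the three terms with $\phi V$. $\square$

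Let $\mathcal D=\{1,\frac12,\frac14,\dots\}\cap[h,1]$, and let $r_*\in[h,2h)$ be its smallest element. For $r\in\mathcal D$ put

$$V_r=(\widehat g-q_r)(x+r\,\cdot),\qquad\Phi_r=\|\phi V_r\|_{H^u},\qquad\mu_r=\int_{B_1}|V_r|.$$

The following deterministic estimate is the main step.

**Proposition 4.3.** *There are constants $C_1,C_2,R_0\ge1$ and $\epsilon_0>0$ such that, for every realization of the data,*

$$\Phi_{r_*}\lesssim h^\beta\mathcal R^{C_2},\qquad\text{where}\quad\mathcal R=R_0+M^{4/d}+\sum_{r\in\mathcal D}\frac rh\Big(\frac{\xi_r}{\epsilon_0}\Big)^{8/d}.$$

*Proof.* We show by downward induction that every $r\in\mathcal D$ with $R\ge\mathcal R$ satisfies

$$\Phi_r\le K_r,\qquad\mu_r\le K_rR^{-d/16}. \tag{21}$$

For such $r$ we have $R\ge R_0$, $\xi_r\le\epsilon_0$ and $M\le h^{-d/4}$. The implicit constants below do not depend on $R_0$ or $\epsilon_0$.

*Step 1: the radius $r=1$.* Lemma 4.1 and $\alpha\gtrsim h^{2u}$ give

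$$\Phi_1+\mu_1\lesssim h^{-u}\sqrt M. \tag{22}$$

If $R=1/h\ge\mathcal R$, the right side is at most $h^{-u-d/8}=K_1R^{-d/8}$. So (21) holds for large $R_0$.

*Step 2: information from larger radii.* Let $r<1$, and assume (21) for all larger radii in $\mathcal D$. We have

$$(\chi V_r)(y)=(\phi V_{2r})(y/2)+\chi(y)(q_{2r}-q_r)(x+ry).$$

By (7), and without using the induction hypothesis,

$$\Phi_r+\mu_r\lesssim\|\chi V_r\|_{H^u}\lesssim\Phi_{2r}+r^\beta. \tag{23}$$

The hypothesis now gives $\|\chi V_r\|_{H^u}\le C_1K_r$, and this fixes $C_1$. Splitting the tail into dyadic annuli and using $|q_s-q_r|\lesssim s^\beta$, we obtain

$$\operatorname{Tail}(V_r)\lesssim\sum_{s\in\mathcal D,\ s>r}(r/s)^{2u}(\mu_s+s^\beta)+r^{2u}M\lesssim K_rR^{-d/16}.$$

Here we used $\mu_s+s^\beta\le2K_r(s/r)^\theta R^{-d/16}$ with $\theta<2u$, and $r^{2u}M\le r^\theta h^{-d/4}=K_rh^u\le K_rR^{-u}$. Since $\|\chi V_r\|_{H^{-u}}\lesssim\|\chi V_r\|_{L^1}\lesssim\operatorname{Tail}(V_r)$, interpolation between $H^u$ and $H^{-u}$ gives

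$$\|\chi V_r\|_{H^{u-1}}+\operatorname{Tail}(V_r)+r^\beta\lesssim K_rR^{-d/(32u)}. \tag{24}$$

*Step 3: the local energy inequality.* Put $v=\widehat g-q_r$. The direction $w=-\phi_r^2v$ is admissible in (19), because $\widehat g+tw$ is a pointwise convex combination of $\widehat g$ and $q_r$. By (18) and the definition of $\xi_r$, applied to the function $\chi V_r$,

$$\langle\nu,\phi_r^2v\rangle\le\int\phi_r^2\psi(v/q_r)\,dG_n-\int\phi_r^2v\le\frac{\alpha K_r^2}{r^{2\beta}}\xi_r+\int\phi_r^2\big[g^\dagger\psi(v/q_r)-v\big].$$

By (16), (18) and Young's inequality,

$$g^\dagger\psi(v/q_r)-v=-\frac{v^2}{q_r+|v|}-(q_r-g^\dagger)\psi(v/q_r)\le-\frac12\,\frac{v^2}{q_r+|v|}+\frac{Cr^{2\beta}}{q_r}.$$

By (16) we also have $r^{2\beta}|\langle\Lambda q_r,\phi_r^2v\rangle|\lesssim r^\beta\Phi_r$. Multiply the inequality for $\langle\nu,\phi_r^2v\rangle$ by $r^{2\beta}/\alpha$, and use Lemma 4.2, (17), (24) and $\Phi_r\lesssim K_r$. This yields

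$$\Phi_r^2+\frac{r^{2u}}\alpha\int_{B_1}\frac{V_r^2}{\gamma_r+|V_r|}\lesssim K_r^2\big(\epsilon_0+R^{-d/(32u)}\big)+\frac{r^{2u+2\beta}}{\alpha\gamma_r}. \tag{25}$$

The last term is at most $h^{2\beta}R^{2u+2\beta}=K_r^2R^{-d/2}$. For small $\epsilon_0$ and large $R_0$, the left side of (25) is therefore at most $K_r^2$. This proves the first part of (21).

By the Cauchy–Schwarz inequality and $\mu_r\lesssim K_r\le\gamma R^\theta$,

$$\mu_r^2\lesssim(\gamma_r+\mu_r)\int_{B_1}\frac{V_r^2}{\gamma_r+|V_r|}\lesssim\gamma R^\theta\,\frac{\alpha K_r^2}{r^{2u}}=K_r^2R^{-d/4}.$$

For large $R_0$ this proves the second part.

*Step 4: the remaining radii.* If $\mathcal R\le1/h$, then (21) provides $r\in\mathcal D$ with $R\le2\mathcal R$ and $\Phi_r\lesssim h^\beta\mathcal R^\theta$. If $\mathcal R>1/h$, then $r=1$ has these properties by (22). At most $\log_2(2\mathcal R)$ applications of (23) lead from $r$ to $r_*$, and each costs a constant factor. $\square$

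**Theorem 4.4.** *For all $x,t\in\mathbb R^d$,*

$$\|\widehat g(x)-g^\dagger(x)\|_p\lesssim h(x)^\beta,\qquad\|\Delta_t^m\widehat g(x)\|_p\lesssim|t|^\beta.$$

*Proof.* By (5) and Theorem 3.4, used with a fixed multiple of $p$, we have $\|\mathcal R\|_{C_2p}\lesssim1+\sum_{r\in\mathcal D}R\cdot R^{-2}\lesssim1$. Hence $\|\Phi_{r_*}\|_p\lesssim h^\beta$.

Since $H^u\subset\mathcal C^\beta$ and $\|q_{r_*}\|_{\mathcal C^\beta}\lesssim1$, this and (16) give the first bound, and the second one for $m|t|\le h$. For $m|t|>h$, write $\widehat g=g^\dagger+(\widehat g-g^\dagger)$ and apply the first bound at the points $x+it$, $0\le i\le m$. There $h(x+it)\lesssim|t|$ by (15). $\square$

We use Theorem 4.4 through *duality*. Let $Y$ be a random variable with $\|Y\|_{p/(p-1)}\le1$. Then the deterministic function $\mathbf E[Y\widehat g]\in H^u$ has $\mathcal C^\beta$ norm $\lesssim1$. Taking the supremum over $Y$ shows that the linear estimates of Section 3.1 apply to $\widehat g$, with absolute values replaced by $\|\cdot\|_p$.

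### 4.3. Improved convergence rates

It remains to bound the quadratic term in (20).

**Proposition 4.5.** *If $\varphi$ is a bump at $(x,r)$ with $r\ge h(x)$, then $\|\langle\nu,\varphi\widehat g\rangle\|_p\lesssim r^dh(x)^\beta$.*

*Proof.* By (8) and duality, every bump $e$ of radius $\lambda\le1$, with any centre, satisfies

$$\|\langle\nu,e\rangle\|_p\lesssim\alpha\lambda^{-\beta}. \tag{26}$$

Suppose first that $r\le1$, and write $\widehat g=q_r+v$. By (17), $\varphi q_r/\gamma_r$ is a bump. Therefore

$$\|\langle\nu,\varphi q_r\rangle\|_p\lesssim\alpha\gamma_rr^{-\beta}\le2h^{\beta+d}\le2r^dh^\beta. \tag{27}$$

Expand $\varphi v=\sum_{\lambda=r,r/2,\dots}\sum_jc_{\lambda,j}e_{\lambda,j}$ in compactly supported $C^m$ wavelets [11], with the scaling functions included at level $r$. We normalize them to be bumps of radius $\lambda$. The series converges in $H^u$. At level $\lambda$ it has $O((r/\lambda)^d)$ terms, whose supports have bounded overlap. Theorem 4.4, (15) and (16) give $\|v(z)\|_p\lesssim(r+|z-x|)^\beta$. So (9) and duality yield $\|c_{\lambda,j}\|_p\lesssim\lambda^\beta$.

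By (26) and Hölder's inequality, the levels $\lambda\ge h_0$ contribute to $\|\langle\nu,\varphi v\rangle\|_p$ at most

$$C\sum_{\lambda\ge h_0}(r/\lambda)^d\alpha\lesssim r^d\alpha h_0^{-d}=r^dh_0^\beta.$$

For $\lambda<h_0$ we use positivity. Take $O((r/h_0)^d)$ balls $Q$ of radius $Ch_0$, and assign each of these wavelets to a ball containing its support. As $1+\nu\ge0$, we have $|\nu|\le\nu+2$. Testing with a non-negative bump equal to one on $Q$ gives

$$\big\||\nu|(Q)\big\|_{2p}\lesssim\alpha h_0^{-\beta}+h_0^d=2h_0^d.$$

The wavelets of level $\lambda$ assigned to $Q$ contribute at most $C|\nu|(Q)\max_j|c_{\lambda,j}|$, where the maximum has $O((h_0/\lambda)^d)$ terms. With $p_1=\max(2p,2d/\beta)$,

$$\big\|\max_j|c_{\lambda,j}|\big\|_{2p}\lesssim\lambda^\beta(h_0/\lambda)^{d/p_1}\le(\lambda h_0)^{\beta/2}.$$

Summing over $\lambda$ and $Q$ gives $Cr^dh_0^\beta$ again. This proves the claim for $r\le1$.

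For $r=1$, the first bound in (27) is $O(\alpha)$. So the total is $O(h_0^\beta)$, whatever the centre. A bump of radius $r>1$ is a sum of $O(r^d)$ bumps of radius one, and the claim follows. $\square$

Write $k=k_{x,h(x)}$. For $\alpha=1/n$ we define the *local rate*

$$\varepsilon_n(x;g^\dagger)=h(x)^\tau+\sigma,\qquad\sigma^2=\mathbf{Var}\Big[\int k\,dG_n\Big].$$

**Theorem 4.6.** *Let Assumptions 3.1 and 3.2 hold, and let $G_n$ be Poisson or empirical data with $n\ge L+1$.*

*(i) For $1/n\le\alpha\le1/(L+1)$, $p\ge2$ and every $x\in\mathbb R^d$,*

$$\Big\|\widehat f_\alpha(x)-f^\dagger(x)-\int k\,(dG_n-g^\dagger dz)\Big\|_p\lesssim h(x)^\tau.$$

*In particular,*

$$\mathbf E\big[|\widehat f_{1/n}(x)-f^\dagger(x)|^2\big]^{1/2}\lesssim\varepsilon_n(x;g^\dagger). \tag{28}$$

*(ii) If $P$ is a differential operator or $\tau<a+d$, then*

$$\varepsilon_n(x;g^\dagger)\asymp\Big(\frac{g^\dagger(x)}n\Big)^{\frac\tau{2\tau+2a+d}}+n^{-\frac\tau{\tau+a+d}}.$$

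*Otherwise the upper bound holds after adding $n^{-1/2}$ if $\tau>a+d$, and $(\ln n/n)^{1/2}$ if $\tau=a+d$. In all cases $\varepsilon_n(x;g^\dagger)\lesssim n^{-\tau/(2\tau+2a+d)}$.*

*(iii) For $\alpha=\ln n/n$, a bounded set $W$ and large $n$,*

$$\mathbf E\Big[\sup_W|\widehat f_\alpha-f^\dagger|\Big]\le C_W\Big(\frac{\ln n}n\Big)^{\frac\tau{2\tau+2a+d}}.$$

*Proof.* (i) By (20),

$$\widehat f_\alpha(x)-f^\dagger(x)=\int k\,(dG_n-g^\dagger dz)+P(I-S_h)(\widehat g-g^\dagger)(x)-\langle\nu,k\widehat g\rangle.$$

The second term has $p$-norm $\lesssim h^\tau$ by (7) and duality. By (11) and Proposition 4.5, the third has $p$-norm $\lesssim h^{-a}\sum_r(h/r)^bh^\beta\lesssim h^\tau$.

(ii) The displayed expression is comparable to $h^\tau$. By (4), (10) and (13),

$$\sigma^2\lesssim\frac{h^{2b-2a}}n\int\frac{\gamma+\min(1,|z|^\beta)}{(h+|z|)^{2d+2b}}\,dz. \tag{29}$$

If $\beta<d+2b$, this is $\lesssim\gamma/(nh^{2a+d})=h^{2\tau}$. That covers differential operators and, with $b=a$, the case $\tau<a+d$. In the other two cases the second part of the numerator contributes $O(1/n)$ and $O(\ln n/n)$, respectively. The last claim holds because $\tau/(2u)<\frac12$.

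(iii) Take $p=\ln n$ and $\bar h=\alpha^{1/(2u)}$, so that $p/(n\alpha)=1$ and $h(x)\lesssim\bar h$. For $Y$ as above, Theorem 4.4 shows that $v=\mathbf E[Y(\widehat g-g^\dagger)]$ satisfies $\|v\|_\infty\lesssim\bar h^\beta$ and $\|v\|_{\mathcal C^\beta}\lesssim1$. Hence $\|Pv\|_{\mathcal C^\tau}\lesssim1$, and $\|Pv\|_\infty\lesssim\bar h^\tau$ by (12).

So the wavelet coefficients of $\widehat f_\alpha-f^\dagger$ at the levels $\lambda=\bar h,\bar h/2,\dots$ have $p$-norm $\lesssim\lambda^\tau$. At level $\lambda$, $O(\lambda^{-d})$ wavelets meet $W$. The expected supremum is therefore at most $C_W\sum_\lambda\lambda^{\tau-d/p}\le C_W'\bar h^\tau$. $\square$

### 4.4. Optimality

**Lemma 4.7.** *There is a constant $L_0$ such that for all $x$ and $0<s\le1$ there exists $w_s\in\mathcal G(L_0)$ with*

$$w_s\asymp s^\beta\chi((\cdot-x)/s)^m,\qquad|Pw_s(x)|\gtrsim s^\tau.$$

*Proof.* Since $FP=I$, the symbol $\mathsf p$ of $P$ satisfies $|\mathsf p(x,\eta)|\gtrsim|\eta|^a$ for large $|\eta|$. Let $\zeta(y)=\phi(y)e^{i\omega\cdot y}$ with $|\omega|\ge1$. Then

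$$P[\zeta((\cdot-x)/s)](x)=(2\pi)^{-d}\int\mathsf p\Big(x,\frac{\omega+\eta}s\Big)\widehat\phi(\eta)\,d\eta=\mathsf p(x,\omega/s)+O(s^{-a}|\omega|^{a-1}).$$

For a fixed large $\omega$ this has modulus $\gtrsim s^{-a}$. Now $\zeta$ is a fixed linear combination of $\chi^m$, $\chi^m+\frac12\operatorname{Re}\zeta$ and $\chi^m+\frac12\operatorname{Im}\zeta$. So one of these functions, say $\zeta_0$, obeys the same lower bound.

Put $w_s=s^\beta\zeta_0((\cdot-x)/s)$. Condition (13) follows from $\zeta_0\asymp\chi^m$ and $\chi(y)^m\le2^m\chi(z)^m+C|y-z|^\beta$. $\square$

**Theorem 4.8.** *Let Assumption 3.1 hold. For every $L$ there are $L',n_0,C$ and $c>0$ with the following property. For all $n\ge n_0$, $g^\dagger\in\mathcal G(L)$ and $x\in\mathbb R^d$ there is $g_1\in\mathcal G(L')$ such that $\varepsilon_n(x;g_1)\le C\varepsilon_n(x;g^\dagger)$ and*

$$\inf_T\max_{g\in\{g^\dagger,g_1\}}\mathbf E_g\big[|T-Pg(x)|^2\big]^{1/2}\ge c\,\varepsilon_n(x;g^\dagger).$$

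*The infimum is over all estimators. In the empirical case $g^\dagger$ and $g_1$ are probability densities.*

By (28), $\widehat f_{1/n}(x)$ is thus minimax up to a constant on this pair, even in comparison with estimators that know the pair.

*Proof.* Let $C_3$ be a large constant, to be fixed in the first case.

*Case 1: $\sigma>C_3h^\tau$.* Put $w=(k-\bar k)g^\dagger/(n\sigma)$ and $g_1=g^\dagger+w$. In the empirical case $\int w=0$. By (10) and $nh^{\beta+d}\ge1$ we have $\|k\|_\infty/(n\sigma)\lesssim1/C_3$. So $|w|\le g^\dagger/2$ for large $C_3$, and $g_1$ satisfies (13) with a larger constant.

By (13) and (15), we may apply (9) to $g^\dagger$ with $D\asymp\gamma h^{-\beta}$. This gives $\|\varphi_rg^\dagger\|_{\mathcal C^\beta}\lesssim\gamma h^{-\beta}$ for the bumps in (11) with $r\le1$, and for $r>1$ the same bound is clear. Hence

$$\|w\|_{\mathcal C^\beta}\lesssim\frac{h^{-a-d}\gamma h^{-\beta}}{n\sigma}=\frac{h^\tau}\sigma\le1.$$

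Thus $g_1\in\mathcal G(L')$. By (4),

$$n\int(\sqrt{g_1}-\sqrt{g^\dagger})^2\le n\int\frac{w^2}{g^\dagger}=1,\qquad\int kw=\sigma.$$

By (7), $|Pw(x)|\ge\sigma-Ch^\tau\ge\sigma/2$ for large $C_3$. Lemma 2.2 gives the lower bound.

*Case 2: $\sigma\le C_3h^\tau$.* Put $g_1=g^\dagger+c_1w_h$ with a small $c_1>0$. On the support of $w_h$ we have $g^\dagger+h^\beta\gtrsim\gamma$ by (13). As $t\mapsto t^2/(g^\dagger+t)$ is increasing,

$$n\int(\sqrt{g_1}-\sqrt{g^\dagger})^2\le n\int\frac{(c_1w_h)^2}{g^\dagger+c_1w_h}\lesssim c_1\frac{nh^{2\beta+d}}\gamma=c_1.$$

Also $|Pg_1(x)-Pg^\dagger(x)|\gtrsim c_1h^\tau$. In the empirical case we divide $g_1$ by its integral. This at most doubles the Hellinger distance and changes $Pg_1(x)$ by $O(c_1h^{\beta+d})$, which is negligible for $n\ge n_0$. Again $g_1\in\mathcal G(L')$, and Lemma 2.2 applies.

It remains to compare the local rates. In both cases $g^\dagger/2\le g_1\le2g^\dagger+w_h$, so the bandwidth $h_1$ belonging to $g_1$ is comparable to $h$. Under $g_1$, the variance of $\int k\,dG_n$ is at most

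$$\frac1n\int(k-\bar k)^2g_1\lesssim\sigma^2+\frac{h^{\beta-2a-d}}n\le\sigma^2+h^{2\tau}.$$

By (6), $k_{x,h_1}-k$ satisfies (10) for every $b$. So it adds only $O(h^{2\tau})$, as in (29). $\square$

We finally compare (2) with two competitors. A *linear estimator* has the form $t_0+\int\ell\,dG_n$ with deterministic $t_0$ and $\ell\in L^2_{\rm loc}$. This includes unconstrained quadratic Tikhonov regularization with any deterministic parameter. The *shifted estimator* is (2) with the data term of [16, 21], normalized so as to be finite on $\mathbb R^d$:

$$\int\big[g-\delta\ln(1+g/\delta)\big]dx-\int\ln(g+\delta)\,dG_n,\qquad g=Ff\ge0.$$

**Theorem 4.9.** *Let Assumption 3.1 hold, and consider Poisson data. Let $T$ be a linear estimator, or the value at $x$ of the shifted estimator with fixed $\delta>0$ and any, possibly data-dependent, $\alpha\ge1/n$. Then for large $n$*

$$\sup_{g\in\mathcal G(L_0)}\frac{\mathbf E_g[|T-Pg(x)|^2]^{1/2}}{\varepsilon_n(x;g)}\ge c\,n^\kappa,$$

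*where $\kappa>0$ depends only on $\tau,a,d$, and $c>0$ depends in addition on $F$ and $\delta$. For $T=\widehat f_{1/n}(x)$ the supremum is bounded.*

*Proof.* The last claim is (28). Denote the supremum by $\rho$. Put $\bar h=n^{-1/(2u)}$ and $h_0=n^{-1/(\beta+d)}$, so that $\bar h/h_0$ is a positive power of $n$.

Let $h_0\le s\le\bar h$. The bandwidth belonging to $w_s$ at $x$ is $h\asymp s(h_0/s)^{(\beta+d)/(2u)}$, and $\sigma^2\lesssim s^\beta/(nh^{2a+d})\asymp h^{2\tau}$. Hence

$$\varepsilon_n(x;w_s)\lesssim s^\tau(h_0/s)^{\tau/2}. \tag{30}$$

Let $T$ be linear. The choice $g=0$ gives $|t_0|\le\rho h_0^\tau$. The choice $g=w_1$ gives $\frac1n\int_{B(x,2)}\ell^2\lesssim\rho^2\bar h^{2\tau}$. By the Cauchy–Schwarz inequality,

$$\Big|\int\ell w_s\Big|\lesssim\rho\,\bar h^{\tau-u}s^u\le\rho s^\tau(s/\bar h)^{d/2}.$$

Bounding the bias at $w_s$ by means of (30), we get

$$s^\tau\lesssim|Pw_s(x)|\lesssim\rho s^\tau\big[(h_0/s)^{\tau/2}+(s/\bar h)^{d/2}\big].$$

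The choice $s=(h_0\bar h)^{1/2}$ proves the claim.

Now let $\tilde g$ be the intensity fitted by the shifted estimator. Differentiating its functional along $t\tilde g$ at $t=1$ gives

$$\int\frac{\tilde g^2}{\tilde g+\delta}+\alpha\langle\Lambda\tilde g,\tilde g\rangle=\int\frac{\tilde g}{\tilde g+\delta}\,dG_n.$$

Put $Z=\|\tilde g(\bar h\,\cdot)\|_{H^u}$. Then $\|\tilde g\|_\infty\lesssim Z$ and $\|\tilde g\|_{\mathcal C^\beta}\lesssim\bar h^{-\beta}Z$. As $\alpha\ge\bar h^{2u}$, the left side of the identity is $\gtrsim\bar h^dZ^2/(1+Z)$. The right side is $\lesssim G_n(\mathbb R^d)Z/(1+Z)$. With (12) we conclude that

$$|T|\lesssim\bar h^{-a}Z\lesssim\bar h^{-a-d}G_n(\mathbb R^d).$$

Under $w_s$ this gives $\mathbf E|T|\lesssim s^\tau(s/\bar h)^{a+d}$. If $s$ is a small fixed multiple of $\bar h$, the risk at $w_s$ is therefore $\gtrsim s^\tau$. By (30), $\rho\gtrsim(\bar h/h_0)^{\tau/2}$. $\square$

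Compared with [16, 21], Theorem 4.6 reaches the exponent $\tau/(2\tau+2a+d)$ at every point, without an offset and without a logarithm. It gives faster rates where the intensity is small. Theorem 4.9 shows that this gain belongs to the exact likelihood and is lost when a fixed offset is added. Since the gain occurs where the error is smallest, it is compatible with the similar total errors reported in [17]. Compared with [12, 13], the local rates are obtained for the inverse problem itself, they match the lower bounds up to constants, and they are attained by one convex minimization.

Our assumptions are in other respects stronger. The results in [16] allow nonlinear operators and concern a different penalty and smoothness class, and the estimators in [12, 13] adapt to unknown smoothness. We have not treated nonlinear operators, the Radon transform, adaptation to $\tau$, or the constraint $f\ge0$ in place of $Ff\ge0$. If $f^\dagger\ge0$, however, the positive part of $\widehat f_\alpha$ satisfies the same risk bounds.
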